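# Beyond Dual Uniqueness: Sharp Regret of the Certainty Equivalent Heuristic for Online Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang (2025) bounded the regret of the Certainty Equivalent (CE) heuristic for online linear programming on two classes of request distributions indexed by $\beta\ge0$. Their bound is $O((\log T)^2)$ for $\beta=0$ and $O(T^{\alpha}(\log T)^{1-\alpha})$ for $\beta>0$, where $\alpha=\beta/(2+2\beta)$. We improve these rates to $O(\log T)$ and $O(T^\alpha)$, uniformly in the inventory, which matches the known lower bounds.

The improvement follows from a bound for every request distribution that satisfies a boundedness assumption. It depends on how much a request's surplus varies across dual prices that are nearly optimal at the initial inventory. We also prove converses. The resulting variance condition is necessary and sufficient for CE to have $O(T^\alpha)$ fluid regret when $\beta>0$. The same holds for hindsight regret under a condition weaker than dual uniqueness. When all optimal prices are positive, we determine the regret of CE up to constant factors and an additive $O(\log T)$ term.

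*Key words:* certainty equivalent heuristic, online linear programming, regret, degeneracy, Bernstein condition.

## 1 Introduction

In online linear programming (OLP), $T$ random requests compete for $m$ resources, and each must be accepted or rejected on arrival. The CE heuristic replaces future demand by its distribution, solves the resulting fluid program, acts on the solution, and repeats. Its classical guarantees require a non-degenerate fluid program.

Chen and Wang (2025) removed that requirement for two classes of distributions whose conditional reward laws have no gaps. Their Theorem 3.1 is optimal up to logarithmic factors. They also gave evidence that uniqueness of the dual price decides whether CE performs well. This leaves two questions.

> *(i) Are the extra logarithmic factors real? (ii) On exactly which instances does CE attain these rates?*

**Regret guarantees.** The extra factors can be removed (Corollary 3.3). More generally, Theorem 3.1 bounds the regret of CE with no assumption on densities, atoms, gaps, dual uniqueness or tie-breaking. The bound holds against the fluid benchmark, which is larger than the hindsight benchmark. Under a variance condition at the initial inventory, it gives the rates in Table 1.

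*Table 1. Guarantees for CE with a known distribution.*

| | Conditions | $\beta=0$ | $\beta>0$ |
|---|---|---|---|
| Balseiro et al. (2024) | Non-degeneracy and second-order growth | $\log T$ | – |
| Jiang et al. (2022) | Uniform second-order growth | $\log T$ | – |
| Chen and Wang (2025) | Two gap-free classes | $(\log T)^2$ | $T^\alpha(\log T)^{1-\alpha}$ |
| This paper | Variance condition, which covers both classes | $\log T$ | $T^\alpha$ |

**Insights on dual uniqueness.** Our lower bounds hold instance by instance (Theorem 3.4). Under a mild condition on the supports of the optimal prices, they show that the variance condition is necessary for each polynomial rate. They also identify when the regret is $\Theta(\sqrt T)$ (Corollary 4.1). Some such support condition is needed: on one instance with a whole segment of optimal prices, CE has bounded hindsight regret (Proposition 4.2).

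**Analytical methodology.** We follow the set of near-optimal prices as the inventory evolves. Unused capacity causes a drift that can be large, but this drift cannot enlarge the set by much. The noise that can enlarge it is controlled by the variance of the surplus on the set itself. We repeat this argument each time the remaining horizon halves. The upper bound uses no covering numbers, so no logarithm is lost.

### 1.1 Related Literature

**Analysis of CE.** Jasin and Kumar (2012) proved constant regret for non-degenerate discrete instances. Bumpensanti and Wang (2020) gave a degenerate instance with regret $\Omega(\sqrt T)$. For continuous rewards, logarithmic or nearly logarithmic bounds under regularity conditions appear in Lueker (1998), Li and Ye (2022), Bray (2024), and the papers in Table 1. Rates without extra logarithms were already known for the gap-free multisecretary problem (Bray 2024; Besbes et al. 2024). The martingale representation of normalized inventory that we use comes from this literature, in particular Jasin and Kumar (2012).

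**Other policies.** Modified policies can succeed where CE fails (Arlotto and Gurvich 2019; Vera and Banerjee 2021; Jiang et al. 2022; Besbes et al. 2024). Zhang (2026a) finds the optimal regret exponent, up to logarithmic factors, in a model with finitely many consumption directions. Zhang (2026b) shows that a gap in the reward support can force regret $\Omega((\log T)^2)$. For unknown distributions, Gao et al. (2025) use dual error bounds to analyze first-order methods, and Lyu (2026) obtains $O(\log T)$ under non-degeneracy.

**Localization in statistics.** Our variance modulus and its fixed point are borrowed from the theory of empirical risk minimization (Massart and Nédélec 2006; Koltchinskii 2006). Our variance condition is a form of the Bernstein condition of Bartlett and Mendelson (2006).

### 1.2 Organization

Section 2 gives the model and Section 3 the main results. Section 4 discusses dual uniqueness. Section 5 proves the upper bound, and Section 6 concludes. The appendices contain the remaining proofs.

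## 2 Problem Formulation

### 2.1 Model

We number periods backwards, $n=T,\dots,1$, so that $n$ requests remain at the start of period $n$. Requests $z_n=(a_n,r_n)$ are i.i.d. with known law $F$. Accepting a request earns $r_n$ and consumes $a_n\in\mathbb R^m_{\ge0}$. Total consumption may not exceed $b\in\mathbb R^m_{\geq 0}$. Put $d=b/T$.

Our only standing assumption is boundedness: for constants $\bar r>0$ and $0<\underline A\le\bar A$,
$$0\le r\le\bar r,\qquad a_i\in\{0\}\cup[\underline A,\bar A]\quad(i=1,\dots,m).$$
Let $m_0\ge1$ bound the number of resources used by one request, and set
$$\Lambda=[0,\bar r/\underline A]^m,\qquad B=m_0\bar r\bar A/\underline A .$$
Then $r$ and $a^\top\lambda$ lie in $[0,B]$ for all $\lambda\in\Lambda$.

The *surplus* of a request at price $\lambda$ is $h_\lambda(z)=(r-a^\top\lambda)^+$. Define
$$f_d(\lambda)=d^\top\lambda+\mathbb E h_\lambda,\qquad H(\lambda)=b^\top\lambda+\sum_{n=1}^T h_\lambda(z_n).$$
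By strong duality, the fluid and hindsight values are
$$V(d)=\max\{\mathbb E[rx(z)]:\ \mathbb E[ax(z)]\le d,\ 0\le x(\cdot)\le1\}=\min_{\Lambda}f_d,$$
$$\mathrm{OPT}=\max\Big\{\sum_n r_nx_n:\ \sum_n a_nx_n\le b,\ x\in[0,1]^T\Big\}=\min_\Lambda H .$$
Restricting prices to $\Lambda$ loses nothing, since truncating a coordinate at $\bar r/\underline A$ leaves $h_\lambda$ unchanged.

### 2.2 The Certainty Equivalent Heuristic

Let $b_n$ be the inventory at the start of period $n$, let $b_0$ be the final inventory, and put $d_n=b_n/n$. In period $n$, CE does the following.

1. It chooses an optimal solution $x_n(\cdot)$ of the fluid program at $d_n$. Any measurable choice based on the past is allowed.
2. It observes $z_n$ and proposes acceptance with probability $x_n(z_n)$.
3. It carries out the proposal if $a_n\le b_n$. Otherwise the proposal is *blocked*.

Let $X_n\in\{0,1\}$ be the decision and $\mathrm{ALG}=\sum_n r_nX_n$. The hindsight regret, the fluid gap and the fluid regret are
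$$\mathrm{Reg}_{b,T}=\mathbb E[\mathrm{OPT}-\mathrm{ALG}],\qquad G_T(d)=TV(d)-\mathbb E\,\mathrm{OPT}\ge0,\qquad \mathrm{Reg}^{\rm fl}_{b,T}=\mathrm{Reg}_{b,T}+G_T(d).$$

**Remark 2.1.** If $r$ has no atoms given $a$, complementary slackness gives $x_n(z)=\mathbf 1\{r\ge a^\top\lambda\}$ almost surely, for any optimal price $\lambda$ at $d_n$. This is the rule of Chen and Wang. They normalize by $n-1$ instead of $n$, which amounts to running the policy above with horizon $T-1$ and then making one more decision. Their hindsight regret is therefore within $\bar r$ of $\mathrm{Reg}_{b,T-1}$.

### 2.3 Assumptions

**Notation.** Let
$$g_d(\lambda)=f_d(\lambda)-V(d),\qquad K_d(\epsilon)=\{\lambda\in\Lambda:g_d(\lambda)\le\epsilon\}.$$
Define the *variance modulus* and, for $x>0$, the *critical level*:
$$v_d(\epsilon)=\max_{\lambda,\mu\in K_d(\epsilon)}\operatorname{Var}(h_\lambda-h_\mu),\qquad \rho_d(x)=\sup\{\epsilon\ge0:\ v_d(\epsilon)\ge x\epsilon^2\}.$$
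The function $v_d$ is nondecreasing and at most $B^2$, and $\rho_d$ is nonincreasing. Approaching the supremum from both sides and using monotonicity gives
$$v_d(\rho_d(x))=x\rho_d(x)^2,\qquad \rho_d(x)\le B/\sqrt x. \tag{1}$$

Throughout, $\alpha=\beta/(2+2\beta)$. Positive constants $c,C$ are absolute, $c_m$ depends only on $m$, and $C'$ depends only on $(F,d)$. Their values may change from line to line.

**Assumption 2.1 (variance condition).** For some $\beta\ge0$ and $L>0$, we have $v_d(\epsilon)\le L\epsilon^{2/(2+\beta)}$ for all $\epsilon\ge0$.

The next two assumptions describe the classes of Chen and Wang. In both, the law of $r$ given $a$ is supported on an interval $[l(a),u(a)]$, and for some $c_\beta>0$,
$$\mathbb P(y<r\le y'\mid a)\ge c_\beta(y'-y)^{1+\beta}\qquad\text{whenever } l(a)\le y<y'\le u(a). \tag{2}$$

**Assumption 2.2.** Condition (2) holds with $l\equiv0$.

**Assumption 2.3.** Condition (2) holds, together with the following.

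- The support $\mathcal S$ of $a$ is a convex body, on which $a$ has a density bounded away from zero.
- The functions $l,u$ are Lipschitz, and $u-l\ge w_0>0$.
- We have $l=0$ on the intersection of $\mathcal S$ with some ball centered in $\mathcal S$.

These are implied by their Assumptions 2.1 and 2.2, respectively. We drop their upper Hölder bound on the conditional distribution function and keep only its consequence $u-l\ge w_0$.

**Lemma 2.1.** Assumption 2.1 holds in each of the following cases.

1. Under Assumption 2.2, it holds for every $d$ with $L=16c_\beta^{-2/(2+\beta)}$.
2. Under Assumption 2.3, it holds for every $d$ with $L$ depending only on $F$.
3. It holds at $d$ if $g_d(\lambda)\ge\gamma\|\lambda-\lambda^*\|^{2+\beta}$ near some $\lambda^*\in K_d(0)$, for some $\gamma>0$.

The proof is in Appendix A. The last assumption is used only for lower bounds.

**Assumption 2.4 (least support).** There is $\lambda^*\in K_d(0)$ such that $\lambda_i^*>0$ implies $\lambda_i>0$ for every $\lambda\in K_d(0)$.

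This holds if the optimal price is unique, if $m=1$, if $0$ is an optimal price, or if all optimal prices have positive coordinates.

## 3 Main Results

### 3.1 Achievable regret

**Theorem 3.1.** For every $F$ as in Section 2.1, every $b$ and every $T\ge1$,
$$\mathrm{Reg}_{b,T}\le\mathrm{Reg}^{\rm fl}_{b,T}\le C\sum_{n=1}^T\rho_d(n/m)+CmB\log(eT).$$

The right side involves only the initial inventory. Under Assumption 2.1, equation (1) gives $\rho_d(x)\le(L/x)^{1-\alpha}$. Summing yields the following.

**Corollary 3.2.** Under Assumption 2.1,
$$\mathrm{Reg}^{\rm fl}_{b,T}\le\begin{cases}Cm(L+B)\log(eT),&\beta=0,\\[2pt] C\alpha^{-1}(mL)^{1-\alpha}\,T^{\alpha}+CmB\log(eT),&\beta>0.\end{cases}$$

Lemma 2.1 now gives the sharp form of the main theorem of Chen and Wang.

**Corollary 3.3.** Under Assumption 2.2 or 2.3, there is a constant $C_F$ such that, for all $b$ and all $T\ge2$,
$$\mathrm{Reg}_{b,T}\le\mathrm{Reg}^{\rm fl}_{b,T}\le\begin{cases}C_F\log T,&\beta=0,\\ C_F\,T^{\frac12-\frac1{2(1+\beta)}},&\beta>0.\end{cases}$$

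No policy improves these orders on the class in Assumption 2.2. That class contains multisecretary instances with lower bounds $\Omega(\log T)$ (Bray 2024) and $\Omega(T^\alpha)$ (Besbes et al. 2024); see Chen and Wang (2025, Proposition 3.2).

By Lemma 2.1(3), local second-order growth at the initial inventory also suffices for $O(\log T)$ regret, without non-degeneracy.

### 3.2 Regret lower bounds

**Theorem 3.4.** Fix $F$ and $d$, and let $b=Td$. For every $T\ge1$:

1. Every policy has fluid regret at least $G_T(d)$, and $G_T(d)\ge T\rho_d(64T)-B$.
2. Under Assumption 2.4, CE satisfies
$$\mathrm{Reg}_{b,T}\ge c_mT\rho_d(T)-C'\log(eT).$$
3. If every price in $K_d(0)$ has positive coordinates, CE satisfies
$$\mathrm{Reg}_{b,T}\ge c_m\sum_{n=1}^T\rho_d(n)-C'\log(eT).$$

The proof is in Appendix B.

Group the terms in Theorem 3.1 into blocks of length $m$, and use (1) on the first block. In the setting of part 3 this gives
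$$\mathrm{Reg}_{Td,T}+\log T=\Theta\Big(\sum_{n\le T}\rho_d(n)+\log T\Big),$$
however irregular $v_d$ is. Blocks of length $64m$ and part 1 give, for every instance,
$$G_T(d)\le\mathrm{Reg}^{\rm fl}_{Td,T}\le Cm\sum_{n=1}^T\frac{G_n(d)+B}{n}.$$
So whenever the hindsight optimum is within $O(T^\alpha)$ of the fluid value for some $\alpha>0$, CE is too.

## 4 Does Dual Non-Uniqueness Cause CE to Fail?

### 4.1 An exact criterion

**Corollary 4.1.** Fix $F$ and $d$, and let $b=Td$ with $T\to\infty$. The following statements hold for the fluid regret of CE. Under Assumption 2.4 they also hold for its hindsight regret.

1. For each $\beta>0$, the regret is $O(T^\alpha)$ if and only if Assumption 2.1 holds with this $\beta$.
2. The regret is $o(\sqrt T)$ if $v_d(0)=0$, and $\Theta(\sqrt T)$ if $v_d(0)>0$.

Dual uniqueness implies $v_d(0)=0$. It therefore always suffices for $o(\sqrt T)$ regret, as Chen and Wang suggested. Multiple optimal prices are also harmless if their surpluses differ by almost sure constants.

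**Example 4.1.** Let $(a,r)$ be uniform on $[1,2]^2$ and $d=3/2$. Then $K_d(0)=[0,1/2]$ and $v_d(0)=\operatorname{Var}(a/2)>0$. Thus CE has hindsight regret $\Theta(\sqrt T)$. On the same instance, the policy of Zhang (2026a) attains $T^{1/4}$ up to logarithmic factors.

**Example 4.2.** Let $a$ be uniform on $[1,2]$. Let $r$ be independent of $a$, with density $\psi(r)=(1+\beta)|1-2r|^\beta$ on $[0,1]$, where $\beta>0$. Condition (2) fails for smaller exponents, so the bound of Chen and Wang is polynomial. However, $f_d''(\lambda)=\int_1^2a^2\psi(a\lambda)\,da$ is positive and continuous on $[0,1)$, and the minimizer lies there when $d>0$. By Lemma 2.1(3), the regret is $O(\log T)$ for every fixed $d>0$.

### 4.2 The role of the support condition

**Proposition 4.2.** Let $m=2$ and $d=(7/6,7/6)$. Let $(a,r)$ be uniform on the three requests
$$((1,2),3),\qquad((2,1),3),\qquad((1,1),1).$$
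The optimal price is not unique, and $v_d(0)>0$. Nevertheless, $\mathrm{Reg}_{Td,T}=O(1)$.

Hence Assumption 2.4 cannot be deleted from the statements about hindsight regret. In this instance the identity of the scarce resource fluctuates, but the marginal request is the same for both resources. Appendix C proves the results of this section.

## 5 Proof of the Upper Bound

### 5.1 Regret decomposition

Write $\mathbb E_n$ for expectation given the history before request $n$, and put $g_n=g_{d_n}$. Define
$$s_n=d_n-\mathbb E_n[a_nX_n]\ge0,\qquad \xi_n=\mathbb E_n[a_nX_n]-a_nX_n,\qquad e_n=V(d_n)-\mathbb E_n[r_nX_n].$$
The loss of the decision at price $\lambda\in\Lambda$ is
$$\ell_n(\lambda)=h_\lambda(z_n)-X_n(r_n-a_n^\top\lambda)\in[0,B].$$
Direct substitution gives
$$d_{n-1}=d_n+\frac{s_n+\xi_n}{n-1}\qquad(n\ge2), \tag{3}$$
$$\mathbb E_n\ell_n(\lambda)+\lambda^\top s_n=g_n(\lambda)+e_n. \tag{4}$$

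A blocked proposal uses some resource $i$ with $b_{n,i}<\bar A$. The conditional probability of a proposal that uses resource $i$ is at most $d_{n,i}/\underline A$. Hence
$$\mathbb P_n(\text{blocked})\le\frac{m\bar A}{n\underline A},\qquad 0\le e_n\le\frac{mB}{n}. \tag{5}$$

A *phase* runs from an index $k\ge2$ down to $k'=\lceil k/2\rceil$. Let $\lambda_k$ be the element of $K_{d_k}(0)$ of least norm. For $k'\le n\le k$, set
$$M_n=\sum_{j=n+1}^k\frac{\xi_j}{j-1},\qquad S_n=\sum_{j=n+1}^k\frac{s_j}{j-1},\qquad W_n=V(d_n)-V(d_k)-\lambda_k^\top M_n .$$
Let $\Delta_k=\max_{k'\le n\le k}(-W_n)$. Within a phase, the weights $1/(j-1)$ are at most $2/k$ and sum to at most $1$. Thus $0\le\Delta_k\le2B$.

Put $k_i=\lceil T/2^i\rceil$, and let $I$ be the first index with $k_I=1$. For $i<I$ we have $k_{i+1}=\lceil k_i/2\rceil$ and $T2^{-i}\le k_i\le2T2^{-i}$.

**Lemma 5.1.** $\displaystyle \mathrm{Reg}^{\rm fl}_{b,T}\le\sum_{i<I}k_i\,\mathbb E\Delta_{k_i}+mB\log(eT)$.

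*Proof.* The fluid regret equals $\sum_n\mathbb E[V(d)-V(d_n)+e_n]$. Within a phase $\mathbb E[\lambda_k^\top M_n]=0$, so $\mathbb E[V(d_k)-V(d_n)]\le\mathbb E\Delta_k$. Telescoping gives
$$\mathbb E[V(d)-V(d_n)]\le\sum_{i:\,k_i>n}\mathbb E\Delta_{k_i}.$$
Sum over $n$ and apply (5). ∎

### 5.2 Concentration analysis

For a compact set $U\subset\mathbb R^m$, write $\|y\|_U=\max_{u\in U}|u^\top y|$. Suppose $\lambda^\circ\in K_{d'}(0)$ and $U=K_{d'}(\epsilon)-\lambda^\circ$ with $\epsilon>0$. Convexity of $g_{d'}$ along the segment from $\lambda^\circ$ to $\lambda$ gives
$$|(\lambda-\lambda^\circ)^\top y|\le\max\{1,g_{d'}(\lambda)/\epsilon\}\,\|y\|_U\qquad(\lambda\in\Lambda). \tag{6}$$

**Lemma 5.2 (one phase).** Let $2mB/k\le\delta\le\epsilon/3$, and condition on the history before request $k$. With probability at least
$$1-2\exp\Big(-\frac{ck\delta^2}{m\,(v_{d_k}(\epsilon)+B\epsilon)}\Big),$$
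we have $\Delta_k\le\delta$, and $K_{d_n}(\epsilon-3\delta)\subseteq K_{d_k}(\epsilon)$ for all $k'\le n\le k$.

*Proof.* Put $K=K_{d_k}(\epsilon)$ and $U=K-\lambda_k$. Call $n$ *good* if $\|M_j\|_U\le\delta$ for all $n\le j\le k$. This event is determined before request $n$ arrives. Since $d_n=d_k+M_n+S_n$,
$$g_n(\lambda)+W_n=g_k(\lambda)+(\lambda-\lambda_k)^\top M_n+\lambda^\top S_n. \tag{7}$$
Steps 1–3 concern a good index $n$.

*Step 1: the value.* By (6) and $\lambda^\top S_n\ge0$, the right side of (7) is at least $-\delta$ on $\Lambda$. It exceeds $\epsilon-\delta$ when $\lambda\notin K$. Taking $\lambda\in K_{d_n}(0)$ gives $W_n\ge-\delta$.

*Step 2: the drift.* Every $j\in[n,k]$ is good, and $e_j\le\delta$ by (5). For $\lambda\in K$, Step 1 and (7) give
$$g_j(\lambda)+e_j\le A_j:=\gamma+\lambda^\top S_j$$
with $\gamma=2\epsilon$. For $\lambda=\lambda_k$ the same holds with $\gamma=2\delta$.

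By (4), $\lambda^\top s_j\le A_j$, so $A_{j-1}\le A_j\,j/(j-1)$. As $A_k=\gamma$, we get $A_n\le\gamma k/n\le2\gamma$. Using (4) and (7) again,
$$\mathbb E_n\ell_n(\lambda)\le4\epsilon\quad(\lambda\in K),\qquad W_n\le\lambda_k^\top S_n\le2\delta. \tag{8}$$
By Step 1, every $\lambda\notin K$ now satisfies $g_n(\lambda)>\epsilon-3\delta$. This is the required inclusion at $n$.

*Step 3: the noise.* We have
$$X_na_n^\top(\lambda-\lambda_k)=(h_{\lambda_k}-h_\lambda)(z_n)+\ell_n(\lambda)-\ell_n(\lambda_k).$$
Both losses lie in $[0,B]$, so their squared difference is at most $B$ times their sum. By (8),
$$\mathbb E_n(u^\top\xi_n)^2\le2v_{d_k}(\epsilon)+16B\epsilon\qquad(u\in U).$$

*Step 4: all indices are good.* Apply Lemma D.1 to the martingale differences
$$\mathbf 1\{n\text{ good}\}\,\xi_n/(n-1),\qquad n=k,\dots,k'+1.$$
We may take $w=4B/k$ and $\sigma^2=(4v_{d_k}(\epsilon)+32B\epsilon)/k$. If some index is not good, then at the largest such index $n$ this martingale equals $M_n$, and $\|M_n\|_U>\delta$. So all indices are good with the stated probability, and Steps 1 and 2 finish the proof. ∎

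Define
$$N(\epsilon)=m\,\frac{v_d(\epsilon)+B\epsilon}{\epsilon^2}.$$

**Lemma 5.3 (successive phases).** Fix $i<I$ and $\epsilon>0$. With probability at least $1-Ce^{-ck_i/N(\epsilon)}$, we have $\Delta_{k_i}\le\epsilon$, and $K_{d_n}(0)\subseteq K_d(\epsilon)$ for all $n\ge k_{i+1}$.

*Proof.* After enlarging $C$, we may assume $k_i\ge96N(\epsilon)$. For $0\le j\le i$, put
$$\delta_j=\frac{\epsilon}{24}\Big(\frac34\Big)^{i-j},\qquad \epsilon_0=\epsilon,\qquad\epsilon_{j+1}=\epsilon_j-3\delta_j .$$
Every $\epsilon_j$ is at least $\epsilon/2$, so $\delta_j\le\epsilon_j/3$. Since $k_j\ge2^{i-j-1}k_i$,
$$k_j\delta_j\ge k_i\epsilon/48\ge2mB,\qquad k_j\delta_j^2\ge c\,(9/8)^{i-j}k_i\epsilon^2 .$$

Apply Lemma 5.2 to phase $j$ with parameters $(\epsilon_j,\delta_j)$. If its conclusion held in all earlier phases, then $K_{d_{k_j}}(\epsilon_j)\subseteq K_d(\epsilon)$. The variance of $h_\lambda-h_\mu$ does not depend on the inventory, so $v_{d_{k_j}}(\epsilon_j)\le v_d(\epsilon)$. The probability that some phase fails is therefore at most
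$$\sum_{t\ge0}2\exp\big(-c(9/8)^tk_i/N(\epsilon)\big)\le Ce^{-ck_i/N(\epsilon)}.$$
If no phase fails, both claims hold. ∎

### 5.3 Proof of Theorem 3.1

By Lemma 5.3 and the geometric spacing of the $k_i$,
$$\sum_{i<I}k_i\,\mathbb E\Delta_{k_i}\le C\int_0^{2B}\sum_{i<I}k_ie^{-ck_i/N(\epsilon)}\,d\epsilon\le C\int_0^{2B}\min\{T,N(\epsilon)\}\,d\epsilon .$$
The term $mB/\epsilon$ in $N$ contributes at most $mB\log(2eT)$ to the last integral.

For the other term, use $\min\{T,x\}\le1+\#\{1\le n\le T:n\le x\}$. The inequality $y\,v_d(\epsilon)/\epsilon^2\ge n$ implies $\epsilon\le\rho_d(n/y)$. Hence, for all $y,J>0$,
$$\int_0^J\min\Big\{T,\frac{y\,v_d(\epsilon)}{\epsilon^2}\Big\}\,d\epsilon\le J+\sum_{n=1}^T\rho_d(n/y). \tag{9}$$
Take $y=m$ and $J=2B$, and apply Lemma 5.1. ∎

## 6 Concluding Remarks

CE attains the optimal worst-case rates for the distributions studied by Chen and Wang. Beyond those distributions, the variance modulus at the initial inventory controls its regret.

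Three questions remain open. Our bounds do not distinguish regret orders below $\log T$. The constant $c_m$ in the lower bounds is exponentially small in $m^2$. Finally, when Assumption 2.4 fails, we bound the hindsight regret from above but do not characterize it.

## Appendix A. Proof of Lemma 2.1

For all prices $\lambda,\mu$,
$$\operatorname{Var}(h_\lambda-h_\mu)\le m\bar A^2\|\lambda-\mu\|^2. \tag{10}$$
In case 3, convexity shows that $K_d(\epsilon)$ has diameter $O(\epsilon^{1/(2+\beta)})$ as $\epsilon\to0$. Since $v_d$ is bounded, (10) proves that case.

For the other cases, fix $\lambda,\mu\in K_d(\epsilon)$. Let $p(a)\le q(a)$ be the numbers $a^\top\lambda$ and $a^\top\mu$ in increasing order. Then
$$h_\lambda+h_\mu-2h_{(\lambda+\mu)/2}=\big(\min\{r-p,\,q-r\}\big)^+ .$$
The expectation of this function is $g_d(\lambda)+g_d(\mu)-2g_d((\lambda+\mu)/2)\le2\epsilon$.

Let $w(a)$ be the length of $[p,q]\cap[l,u]$. On the middle half of this interval the function is at least $w/4$. By (2), that half has conditional probability at least $c_\beta(w/2)^{1+\beta}$. Thus $\mathbb Ew^{2+\beta}\le2^{4+\beta}\epsilon/c_\beta$, and Jensen's inequality gives
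$$\mathbb Ew^2\le16(\epsilon/c_\beta)^{2/(2+\beta)}. \tag{11}$$
Whenever $p\ge l$, we have $|h_\lambda-h_\mu|=(\min\{r,q\}-p)^+\le w$. This proves case 1.

For case 2 we adapt a case distinction of Chen and Wang. Put $\omega=(l+u)/2$. The function $p-\omega$ is Lipschitz, with a constant depending only on $F$. Since $\mathcal S$ is connected, one of the following holds.

- $p>\omega$ on $\mathcal S$. Then the argument for case 1 applies.
- $p<\omega$ on $\mathcal S$. Then $l\le p\le u-w_0/2$ on the ball where $l=0$.
- $p=\omega$ at some point of $\mathcal S$. Then $l\le p\le u-w_0/4$ within a fixed distance of that point.

In the last two situations,
$$w(a)\ge\min\{q-p,\,w_0/4\}\ge\frac{w_0}{4B}\,|a^\top(\lambda-\mu)|$$
on the intersection of $\mathcal S$ with a ball of fixed radius centered in $\mathcal S$. By convexity, this intersection contains a copy of $\mathcal S$ shrunk by a fixed factor. It therefore contains a full ball of fixed radius.

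On any such ball, $\int(a^\top y)^2\,da$ is at least a fixed positive multiple of $\|y\|^2$. The lower bound on the density then gives $\mathbb Ew^2\ge c_F\|\lambda-\mu\|^2$, with $c_F>0$ depending only on $F$. Combine this with (10) and (11). ∎

## Appendix B. Proof of Theorem 3.4

We omit the subscript $d$ from $v$, $\rho$ and $K$.

### B.1 Part 1

No policy earns more than $\mathrm{OPT}$, so it suffices to bound $G_T(d)$. Let $\epsilon=\rho(64T)$, and let $\lambda,\mu\in K(\epsilon)$ attain $v(\epsilon)=64T\epsilon^2$. Let $Y$ be $H(\lambda)-H(\mu)$ minus its mean. Since $\mathrm{OPT}\le\min\{H(\lambda),H(\mu)\}$,
$$\mathbb E\,\mathrm{OPT}\le TV(d)+T\epsilon-\mathbb EY^+ .$$
Lemma D.3 gives $\mathbb EY^+\ge2T\epsilon-B$. ∎

### B.2 Two estimates

Fix $\lambda^*$ as in Assumption 2.4, and set
$$\mathcal L=\sum_n\ell_n(\lambda^*),\qquad D=H(\lambda^*)-\mathrm{OPT}.$$
Then $0\le D\le2BT$ and $\mathbb ED=G_T(d)$. For every $\lambda$,
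$$H(\lambda)-\mathrm{ALG}=\lambda^\top b_0+\sum_n\ell_n(\lambda),\qquad\text{so}\qquad \mathrm{OPT}-\mathrm{ALG}\ge\mathcal L-D. \tag{12}$$

For $1\le n\le k\le T$, the inventory balance gives
$$nf_{d_n}(\lambda)+\sum_{j=n+1}^k\big(\ell_j(\lambda)+r_jX_j\big)=kf_{d_k}(\lambda)+\sum_{j=n+1}^k\big(h_\lambda(z_j)-\mathbb Eh_\lambda\big).$$
Let $\zeta_\mu$ be $h_{\lambda^*}-h_\mu$ minus its mean. Subtract the identity at $\mu\in\Lambda$ from the identity at $\lambda^*$. Since all $g_n$ and $\ell_j$ are nonnegative,
$$ng_n(\lambda^*)+\sum_{j=n+1}^k\ell_j(\lambda^*)\ge\Big(\sum_{j=n+1}^k\zeta_\mu(z_j)-k\big[f_{d_k}(\mu)-f_{d_k}(\lambda^*)\big]\Big)^+. \tag{13}$$
By the triangle inequality, each $K(\epsilon)$ contains a $\mu$ with $v(\epsilon)/4\le\mathbb E\zeta_\mu^2\le v(\epsilon)$.

The second estimate controls $D$.

**Lemma B.1.** Suppose that under $\mathbb Q$ the requests are independent and their laws average to $F$. For every $\epsilon>0$,
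$$\mathbb Q\big(D>T\epsilon/128+CmB\log(eT)\big)\le2e^{-cT/N(\epsilon)}+1/T .$$

*Proof.* Expectations below are under $F$. Let $x^*$ solve the fluid program at $d$, and put
$$s^*=d-\mathbb E[ax^*],\qquad \ell^*_\lambda=h_\lambda-(r-a^\top\lambda)\,x^*\in[0,B].$$
As in (4), $\mathbb E\ell^*_\lambda+\lambda^\top s^*=g_d(\lambda)$. Both terms vanish at $\lambda^*$. Hence $h_\lambda-h_{\lambda^*}=\ell_\lambda^*-x^*a^\top(\lambda-\lambda^*)$ almost surely, and
$$H(\lambda)-H(\lambda^*)=T\lambda^\top s^*+\sum_n\ell_\lambda^*(z_n)+(\lambda-\lambda^*)^\top Z,$$
where $Z=T\,\mathbb E[ax^*]-\sum_na_nx^*(z_n)$ is centered under $\mathbb Q$.

Apply Lemma D.2 at the $(T+1)^m$ points of a uniform grid on $\Lambda$. Rounding $\lambda$ to the grid changes $\ell^*_\lambda$ by at most $B/T$. So with probability at least $1-1/T$,
$$H(\lambda)-H(\lambda^*)\ge\tfrac12Tg_d(\lambda)+(\lambda-\lambda^*)^\top Z-CmB\log(eT)\qquad\text{for all }\lambda\in\Lambda.$$

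For $u\in U=K(\epsilon)-\lambda^*$, we have $\operatorname{Var}(x^*a^\top u)\le2v(\epsilon)+2B\epsilon$. Since the laws average to $F$, the variance of $u^\top Z$ under $\mathbb Q$ is at most $T$ times this. By Lemma D.1, $\|Z\|_U\le T\epsilon/128$ except with probability $2e^{-cT/N(\epsilon)}$. In that case (6) gives
$$\tfrac12Tg_d(\lambda)+(\lambda-\lambda^*)^\top Z\ge-T\epsilon/128\qquad\text{for all }\lambda\in\Lambda .\qquad∎$$

### B.3 Part 2

The proof uses an early demand fluctuation that is reversed late in the horizon. Events built from several time segments also underlie the lower bounds of Arlotto and Gurvich (2019) and Bumpensanti and Wang (2020).

By compactness, there is $\epsilon_*>0$ such that every price in $K(\epsilon_*)$ is positive on the support of $\lambda^*$. If $K_{d_n}(0)\subseteq K(\epsilon_*)$, complementary slackness makes those constraints tight for $x_n$. Their slack then comes only from blocking. By (5),
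$$\lambda^\top s_n\le C'/n\qquad\text{for all }\lambda\in\Lambda\text{ supported within the support of }\lambda^*. \tag{14}$$

Let $\kappa=c_0/m^2$, where $c_0\le1/2$ is a sufficiently small absolute constant, and put $\epsilon=\rho(\kappa T)$. We prove
$$\mathrm{Reg}_{b,T}\ge c_mT\rho(\kappa T)-C'\log(eT), \tag{15}$$
which implies part 2. Regret is nonnegative on every path. We may therefore assume that $T$ and $T\epsilon/\log(eT)$ exceed any fixed constant depending on $(F,d)$. In particular, $N(\epsilon)\le2m\kappa T$.

*Step 1: a change of measure.* Choose $\mu\in K(\epsilon)$ with
$$\sigma^2:=\mathbb E\zeta_\mu^2\in[\kappa T\epsilon^2/4,\ \kappa T\epsilon^2],$$
and let $\theta=32\epsilon\zeta_\mu/\sigma^2$. Then
$$\mathbb E\theta=0,\qquad|\theta|\le\frac{256B}{\kappa T\epsilon}\le\frac12,\qquad\mathbb E\theta^2\le\frac{4096}{\kappa T},\qquad\mathbb E[\theta\zeta_\mu]=32\epsilon .$$
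Put $q=\lfloor T/4\rfloor\ge T/8$. Under $\mathbb Q$, let the requests be independent. The first $q$ arrivals have law $(1+\theta)F$, the last $q$ have law $(1-\theta)F$, and the rest have law $F$. These laws average to $F$, and $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{2048/\kappa}$.

Let $Y_n=\sum_{j>n}\zeta_\mu(z_j)$ and $\mathcal W=\{n:T-2q<n\le T-q\}$. Consider the event
$$\mathcal A=\{Y_n\ge3T\epsilon\text{ for all }n\in\mathcal W\}\cap\{D\le T\epsilon/64\}.$$
Under $\mathbb Q$, each $Y_n$ with $n\in\mathcal W$ has mean $32q\epsilon\ge4T\epsilon$ and variance at most $T\sigma^2\le\kappa T^2\epsilon^2$. Kolmogorov's inequality and Lemma B.1 give
$$\mathbb Q(\mathcal A^c)\le\kappa+2e^{-c/(m\kappa)}+1/T\le\tfrac12 .$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A)\ge p:=\frac14e^{-2048/\kappa}$.

*Step 2: the loss on this event.* We now work under $\mathbb P$. By Lemma 5.3 with $i=0$, (14) holds throughout $\mathcal W$ except with probability $Ce^{-cT/N(\epsilon_*)}$. By Lemma D.2,
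$$\mathcal L\ge\tfrac12\sum_n\mathbb E_n\ell_n(\lambda^*)-T\epsilon/64$$
except with probability $e^{-T\epsilon/(64B)}$. The two exceptional probabilities sum to at most $p/2$.

Take a path in $\mathcal A$ outside both exceptional events. By (13) with $k=T$, we have $ng_n(\lambda^*)+\mathcal L\ge2T\epsilon$ on $\mathcal W$. So either $\mathcal L\ge T\epsilon$, or $g_n(\lambda^*)\ge\epsilon$ throughout $\mathcal W$. In the second case, (4) and (14) give
$$\sum_{n\in\mathcal W}\mathbb E_n\ell_n(\lambda^*)\ge q\epsilon-C'\ge T\epsilon/10 .$$
In both cases $\mathcal L\ge T\epsilon/32$. By (12), $\mathrm{OPT}-\mathrm{ALG}\ge T\epsilon/64$ with probability at least $p/2$. This proves (15). ∎

### B.4 Part 3

Put $R_T=\sum_{n\le T}\rho(n)$. Now $\lambda^*$ has full support, so (14) covers all of $\Lambda$.

*Step 1: the drift is negligible.* Let $\tau$ be the largest $n$ with $K_{d_n}(0)\not\subseteq K(\epsilon_*)$, or $0$ if there is none. Then $\tau<T$, and Lemma 5.3 gives $\mathbb E\tau\le C'$. All fluid constraints are tight in period $\tau+1$, so $b_{n,i}\le(\tau+1)\bar A$ for $n\le\tau$. Since $s_n\le b_n/n$, this and (14) give
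$$\mathbb E[\lambda^\top s_n]\le C'/n\qquad(\lambda\in\Lambda).$$
By (3) and (4), it follows that for all $\mu\in\Lambda$,
$$\mathbb E[f_{d_k}(\mu)-f_{d_k}(\lambda^*)]\le g_d(\mu)+C'/k,\qquad\mathbb Eg_n(\lambda^*)\le\mathbb E\ell_n(\lambda^*)+C'/n. \tag{16}$$

*Step 2: every time scale contributes.* For $n\le T/2$, let $\epsilon=\rho(1024n)$. Choose $\mu\in K(\epsilon)$ with $\mathbb E\zeta_\mu^2\ge256n\epsilon^2$, and use (13) with $k=2n$. The sum of the $\zeta_\mu(z_j)$ is independent of $d_{2n}$. Jensen's inequality, (16) and Lemma D.3 give
$$n\,\mathbb Eg_n(\lambda^*)+\sum_{j=n+1}^{2n}\mathbb E\ell_j(\lambda^*)\ge4n\epsilon-2n\epsilon-C'.$$
Divide by $n$ and sum over $n\le T/2$. Since $\sum_{j/2\le n<j}1/n\le1$, the second bound in (16) yields
$$\mathbb E\mathcal L\ge\sum_{n\le T/2}\rho(1024n)-C'\log(eT)\ge\frac{R_T}{1024}-C'\log(eT). \tag{17}$$

*Step 3: subtracting the fluid gap.* Integrating Lemma B.1 with $\mathbb Q=\mathbb P$ gives
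$$\mathbb ED\le C'\log(eT)+T\int_0^{256B}\min\{1,2e^{-cT/N(\epsilon)}\}\,d\epsilon .$$
For $\epsilon>\max\{\rho(\kappa T),B/(\kappa T)\}$ we have $N(\epsilon)\le2m\kappa T$. For such $\epsilon$,
$$Te^{-cT/N(\epsilon)}\le CN(\epsilon)^2/T\le Cm^2\kappa\min\{T,N(\epsilon)/m\}.$$
By (9) with $y=1$,
$$\mathbb ED\le T\rho(\kappa T)+Cc_0R_T+C'\log(eT).$$
Choose $c_0$ small enough that $Cc_0\le1/2048$. Then (12) and (17) give
$$R_T/2048\le\mathrm{Reg}_{b,T}+T\rho(\kappa T)+C'\log(eT).$$
Bounding $T\rho(\kappa T)$ by (15) completes the proof. ∎

## Appendix C. Proofs for Section 4

*Proof of Corollary 4.1.* Sufficiency in part 1 is Corollary 3.2. Conversely, suppose the regret is $O(T^\alpha)$. Theorem 3.4 and monotonicity give $\rho_d(x)\le C'x^{\alpha-1}$ for large $x$. For small $\epsilon$, choose $x$ with $C'x^{\alpha-1}=\epsilon/2$. Then $\epsilon>\rho_d(x)$, so
$$v_d(\epsilon)<x\epsilon^2=O\big(\epsilon^{2-1/(1-\alpha)}\big)=O\big(\epsilon^{2/(2+\beta)}\big).$$
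Boundedness of $v_d$ handles the remaining values of $\epsilon$.

For part 2, the compact sets $K_d(\epsilon)$ decrease to $K_d(0)$ as $\epsilon\downarrow0$, so $v_d(\epsilon)\to v_d(0)$. By (1), $x\rho_d(x)^2\to v_d(0)$ as $x\to\infty$. Apply Theorems 3.1 and 3.4. ∎

*Proof of Proposition 4.2.* Let $\lambda^1=(1,0)$ and $\lambda^2=(0,1)$. Suppose a normalized inventory has smallest coordinate $y\in(1,4/3)$, attained by resource $i$. Accept both requests of reward $3$, and accept the third with probability $3(y-1)$. This is feasible and earns $y+1$, which equals the dual value at $\lambda^i$. By complementary slackness it is the unique fluid solution. At $d$, both $\lambda^1$ and $\lambda^2$ are optimal, and $\operatorname{Var}(h_{\lambda^1}-h_{\lambda^2})=2/3$.

Let $T\ge3$, and let $y_n=\min_id_{n,i}$ be attained at $i_n$. Let $\tau$ be the largest $n$ such that $y_n\notin(1,4/3)$ or $n\le2$. For $n>\tau$ nothing is blocked, $s_{n,i_n}=0$, and $\ell_n(\lambda^1)=\ell_n(\lambda^2)=0$. The identity in (12), at the price $\lambda^{i_{\tau+1}}$, gives
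$$\mathrm{OPT}-\mathrm{ALG}\le\tfrac43(\tau+1)+3\tau .$$

For $n\ge\tau$, recursion (3) gives
$$\min_i\sum_{j>n}\frac{\xi_{j,i}}{j-1}\le y_n-\frac76\le\sum_{j>n}\frac{\xi_{j,i_j}}{j-1}.$$
If $\tau\ge n\ge3$, one of these three martingales reaches absolute value $1/6$ at an index at least $n$. Their increments are bounded by $2/(j-1)$. The maximal Azuma inequality gives $\mathbb P(\tau\ge n)\le6e^{-cn}$, so $\mathbb E\tau=O(1)$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** Let $U\subset\mathbb R^m$ be compact, and let $(\eta_j)$ be a finite sequence of martingale differences in $\mathbb R^m$. Suppose that for every $u\in U$, almost surely,
$$|u^\top\eta_j|\le w\quad\text{for all }j,\qquad\sum_j\mathbb E[(u^\top\eta_j)^2\mid\text{past}]\le\sigma^2 .$$
Then for $\delta>0$,
$$\mathbb P\Big(\max_t\Big\|\sum_{j\le t}\eta_j\Big\|_U\ge\delta\Big)\le2\exp\Big(-\frac{\delta^2}{2m(\sigma^2+w\delta)}\Big).$$

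*Proof.* We combine two published results. First, the theorem of Kiefer and Wolfowitz (1960), applied in the span of $U$, gives a finitely supported probability measure $\pi$ on $U$ such that
$$\|y\|_U^2\le m\int(u^\top y)^2\,d\pi(u)\qquad\text{for all }y .$$

Second, let $(M_t)$ be a martingale in a Hilbert space, started at zero. Suppose its increments have norm at most $w$, and their conditional second moments sum to at most $\sigma^2$. Pinelis (1994, Theorem 3.4) implies
$$\mathbb P\big(\max_t\|M_t\|\ge x\big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2wx/3}\Big).$$
Apply this in $L^2(\pi)$ with $x=\delta/\sqrt m$. ∎

**Lemma D.2.** For adapted variables $y_j\in[0,B]$ and $t>0$,
$$\mathbb P\Big(\sum_jy_j\le\tfrac12\sum_j\mathbb E[y_j\mid\text{past}]-t\Big)\le e^{-t/B}.$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp\big(B^{-1}\sum_j(\frac12\mathbb E[y_j\mid\text{past}]-y_j)\big)$ has mean at most one. Apply Markov's inequality. ∎

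**Lemma D.3.** Let $Y$ be a sum of $n$ i.i.d. centered variables with variance $\sigma^2$ and absolute value at most $2B$. Then $\mathbb EY^+\ge\frac14\sqrt{n\sigma^2}-B$.

*Proof.* The claim is trivial if $n\sigma^2<4B^2$. Otherwise,
$$\mathbb EY^4\le3(n\sigma^2)^2+4B^2n\sigma^2\le4(n\sigma^2)^2 .$$
Hölder's inequality then gives $2\,\mathbb EY^+=\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\frac12\sqrt{n\sigma^2}$. ∎
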